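\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{a4wide}

\title{Transfinite Rates of Metastability for the Hierarchical\\ Hybrid Steepest Descent Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vip}{\operatorname{VIP}}
\newcommand{\fix}{\operatorname{Fix}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
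\newcommand{\col}{\operatorname{col}}
\newcommand{\eps}{\varepsilon}
\newcommand{\n}{\mathbf{n}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\RCA}{\mathsf{RCA}_0}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of the convergence of the Hybrid Steepest Descent Method when the constraint set is given by a hierarchy of $k$ variational inequalities. For $k=1$, K\"ornlein found a primitive recursive rate of metastability. For $k\ge2$ we give a uniform rate that iterates the counterfunction $\omega_{k-1}(R)$ times, where $\omega_{k-1}(R)$ is a tower of $k-1$ copies of $\omega$ with an integer $R$ on top. The height of the tower is optimal already for lexicographic linear programs, and for least-norm solutions $R$ has the exact order $\eps^{-2}$. Hence there is no primitive recursive rate for $k=2$, and the finitary convergence theorem for all $k$ is true but unprovable in Peano arithmetic. We also show that the Cauchy property of the method at depth $k$ is equivalent to $\Sigma^0_k$-induction over $\RCA$.
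\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space. A differentiable convex function attains its minimum over a closed convex set $S$ precisely at the solutions of the \emph{Variational Inequality Problem} for its gradient $\F$:
\begin{equation*}
 u^*\in S,\qquad \langle\F u^*,v-u^*\rangle\ge0\quad\text{for all }v\in S.\tag{$\vip(\F,S)$}
\end{equation*}
Yamada's Hybrid Steepest Descent Method (HSDM) solves this problem for strongly monotone Lipschitzian $\F$ when $S$ is known only as a fixed point set. Throughout, $C\subseteq H$ is nonempty, closed and convex with $\diam C\le d$ for an integer $d\ge1$, the mapping $\G:C\to C$ is $\tau$-Lipschitzian with $\tau<1$, $u_0\in C$, and
\[
 \lambda_n:=(n+1)^{-1/2}.
\]

\begin{theorem}[Yamada \cite{Yamada}, in the form used in \cite{Koernlein}]\label{thm:yamada}
If $T:C\to C$ is nonexpansive, then $u_{n+1}:=(1-\lambda_{n+1})Tu_n+\lambda_{n+1}\G Tu_n$ converges strongly to the solution of $\vip(I-\G,\fix(T))$.
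\end{theorem}

In hierarchical optimization several criteria are imposed one after the other. Let $T_1,\dots,T_k:C\to C$ be nonexpansive, put $S_0:=C$, and let $S_j$ be the solution set of $\vip(I-T_j,S_{j-1})$. These sets are nonempty, closed and convex, and $S_1=\fix(T_1)$. The \emph{problem of depth $k$} asks for the unique solution $u^*$ of $\vip(I-\G,S_k)$.

One applies the HSDM to a weighted sum of the criteria. Write $T_{k+1}:=\G$. For $n_2,\dots,n_k\in\NN$ let
\[
 \Lambda_1:=1,\qquad\Lambda_j:=\lambda_{n_2}\cdots\lambda_{n_j},\qquad\F:=\sum_{j=1}^k\Lambda_j(I-T_{j+1}),
\]
and let $u(n_1,\dots,n_k)$ be the $n_1$-th term of the iteration
\begin{equation}\label{eq:hsdm}
 u_{n+1}:=T_1u_n-\frac{\lambda_{n+1}}{k}\,\F(T_1u_n).
\end{equation}
This is the iteration of Theorem \ref{thm:yamada} for the strict contraction $I-\F/k$ of $C$.

\begin{theorem}\label{thm:conv}
$\displaystyle\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}u(n_1,\dots,n_k)=u^*$, where all limits exist in norm.
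\end{theorem}

Theorem \ref{thm:conv} is known in essence. It follows by repeating Browder's regularization argument \cite{Browder}, as we recall in Section \ref{sec:res}. Our subject is its quantitative content. For $k=1$ this was analyzed by K\"ornlein \cite{Koernlein}, who observed that a variational inequality over $\fix(T)$ is much harder to finitize than the metric projection onto $\fix(T)$. His rate of metastability is nevertheless primitive recursive. We show that this fails at the next level, and we find the exact cost of every further level.

Put $\omega_0(\alpha):=\alpha$ and $\omega_{j+1}(\alpha):=\omega^{\omega_j(\alpha)}$. For $k\ge2$ we prove the following.
\begin{enumerate}[label=(\roman*)]
\item There is an explicit rate of metastability, depending on the data only through $k$, $d$ and $\tau$, which is a transfinite iterate of length $\omega_{k-1}(R)$ for an integer $R$. If $\G$ is constant, then $R=O(d^2/\eps^2)$ (Theorem \ref{thm:upper}).
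\item An iterate of length $\omega_{k-1}(\lfloor1/(2\eps^2)\rfloor-2k)$ is necessary, already for finding the least-norm lexicographic minimizer of $k$ coordinates on a polytope (Theorem \ref{thm:lower}). So the optimal rate is Ackermannian for $k=2$, and for unrestricted $k$ one obtains a statement about polytopes that is independent of Peano arithmetic (Corollary \ref{cor:pa}).
\item The Cauchy form of Theorem \ref{thm:conv} is equivalent to $\Sigma^0_k$-induction (Theorem \ref{thm:ind}).
\end{enumerate}

\section{Relation to Earlier Work}

Hierarchical minimization by penalties on several scales was studied by Attouch \cite{Attouch} and Cabot \cite{Cabot}. For nonexpansive mappings and $k=2$, an implicit scheme with a slightly different normalization of the weights was introduced by Moudafi and Maing\'e \cite{MM}. Cianciaruso, Colao, Muglia and Xu \cite{CCMX} studied its iterated limit and showed that it cannot be replaced by a joint limit.

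The analysis in \cite{Koernlein} builds on that of Kohlenbach \cite{K11}. It has since been carried over to hyperbolic spaces by Kohlenbach and Pinto \cite{KP}, and related schemes are treated in \cite{FL,DL}. These papers concern single limits. They fit the experience, which Kohlenbach \cite{Ktame} calls \emph{proof-theoretic tameness}, that convergence theorems in nonlinear analysis have bounds of low complexity.

A prominent bound of higher type is the rate of Kohlenbach and Sipo\c{s} \cite{KS} for Reich's theorem. It is defined in the fragment $\mathsf T_1$ of G\"odel's system $\mathsf T$, and the authors ask whether primitive recursion, that is $\mathsf T_0$, would suffice. It is also known that principles about the limit superior can yield the Ackermann function \cite{K00}, and Towsner \cite{Towsner} graded uniform convergence by countable ordinals. We know of no earlier convergence theorem for a fixed point method in Hilbert space for which computable uniform rates exist but primitive recursive ones provably do not. Our results show that the HSDM needs every fragment $\mathsf T_n$. They concern iterated limits and say nothing about Reich's theorem.

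The combinatorial tools come from Ramsey theory. Large sets are due to Ketonen and Solovay \cite{KetSol}. Lemma \ref{lem:thin} is a version of the thinning argument of Erd\H{o}s and Rado \cite{ER}, and Lemma \ref{lem:base} is related to the ordered Ramsey theorem of \cite{KMPS}. The coloring in Section \ref{sec:lower} adapts the colorings by first differences of ordinals in \cite{LN,FP}. The comparison of a tuple with its shift is taken from Friedman's adjacent Ramsey theorem \cite{FP}. The link to the HSDM is Proposition \ref{prop:real}, which realizes every coloring with suitably few changes as the behavior of \eqref{eq:hsdm} on a polytope.

\section{Metastability for Iterated Limits}

Write $\forall^\infty n,n'$ for $\exists a\,\forall n,n'\ge a$, and $\n=(n_1,\dots,n_k)$. The Cauchy form of Theorem \ref{thm:conv} is
\begin{equation}\label{eq:cauchy}
 \forall\eps>0\ \forall^\infty n_k,n_k'\ \cdots\ \forall^\infty n_1,n_1'\ \big(\|u(\n)-u(\n')\|\le\eps\big).
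\end{equation}
Computable rates of convergence do not exist even for $k=1$ \cite{Neumann}. Tao's metastability \cite{Tao} asks instead for a \emph{block} $[a;a+g(a)]$ of integers on which the sequence varies by at most $\eps$, where $g:\NN\to\NN$ is an arbitrary counterfunction. The indices of an iterated limit live on separate scales, so several blocks are needed.

\begin{definition}
A \emph{$g$-chain} consists of $k+1$ disjoint blocks $[a_i;a_i+g(a_i)]$ with $a_0<\dots<a_k$. A tuple $n_1>\dots>n_k$ \emph{belongs} to the chain if its entries lie in $k$ different blocks. The chain is \emph{$\eps$-stable} if $\|u(\n)-u(\n')\|\le\eps$ for all $\n,\n'$ that belong to it. A \emph{rate of metastability} is a function $\Phi$ such that for all $\eps\in(0,1]$ and all $g$ there is an $\eps$-stable $g$-chain with $a_k\le\Phi(\eps,g)$.
\end{definition}

For $k=1$ this is Tao's notion up to a change of $g$. The existence of stable chains implies \eqref{eq:cauchy}. Indeed, if \eqref{eq:cauchy} fails for $\eps$, choose functions that give the offending $n_j,n_j'$ in terms of the preceding thresholds, and let $g(a)$ bound their values at arguments $\le a$. Then no $g$-chain is $\eps$-stable. Replacing $g(n)$ by $\max_{i\le n}g(i)$, we may always assume that $g$ is nondecreasing.

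The number $k+1$ is the least number of blocks that lets one block occur in two different positions of a tuple, and our lower bound uses this. Theorem \ref{thm:ind} is about \eqref{eq:cauchy} itself and so does not depend on the choice of a finitization.

\begin{notation}
All ordinals are below $\eps_0$. If $\alpha=\gamma+\omega^\beta$, where $\omega^\beta$ is the last term of the Cantor normal form, then $\alpha[n]$ is $\gamma$ if $\beta=0$, it is $\gamma+\omega^{\beta'}\cdot(n+1)$ if $\beta=\beta'+1$, and it is $\gamma+\omega^{\beta[n]}$ if $\beta$ is a limit. For nondecreasing $f:\NN\to\NN$ with $f(n)>n$, the transfinite iterates of $f$ are
\[
 f^0(n):=n,\qquad f^{\alpha+1}(n):=f^\alpha(f(n)),\qquad f^\alpha(n):=f^{\alpha[n]}(n)\quad\text{for limits }\alpha.
\]
Each $f^\alpha$ is nondecreasing \cite{CT}. For $f(n)=n+1$ these are the Hardy functions $H_\alpha$, and $H_{\omega^\omega}$ is a version of the Ackermann function. Induction on $\alpha$ gives $f^\alpha\ge H_\alpha$. We write $\tilde g(n):=n+g(n)$, and from now on $k\ge2$.
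\end{notation}

\section{The Resolvents and Their Fluctuations}\label{sec:res}

Let $W_1:=I-T_1$ and $W_j:=I-T_jT_1$ for $2\le j\le k+1$. These mappings are monotone on $C$ and bounded by $d$. For $1\le j\le k$ put
\[
 B_j:=\sum_{l=j}^k\frac{\Lambda_l}{\Lambda_j}W_{l+1},\qquad\eta_j:=(1-\tau)\frac{\Lambda_k}{\Lambda_j}.
\]
Then $B_j$ depends only on $n_{j+1},\dots,n_k$, is $\eta_j$-strongly monotone and is bounded by $(k-j+1)d$. Moreover, $B_{j-1}=W_j+\lambda_{n_j}B_j$ for $j\ge2$. The \emph{resolvent} $v(\n)\in C$ is defined by
\begin{equation}\label{eq:res}
 W_1v(\n)+\frac{\lambda_{n_1}}{k}B_1v(\n)=0.
\end{equation}
It exists and is unique, since \eqref{eq:res} is the fixed point equation of a convex combination of $T_1,T_2T_1,\dots,\G T_1$ in which the last mapping has positive weight. We first compare $u$ with $v$, following \cite{Yamada}.

\begin{lemma}\label{lem:track}
If $n_2,\dots,n_k\le m$, then
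\[
 \|u(\n)-v(\n)\|\le\frac{4dk^2(m+1)^{k-1}}{(1-\tau)^2\sqrt{n_1+1}}.
\]
\end{lemma}

\begin{proof}
Fix $n_2,\dots,n_k$ and write $u_n,v_n$ for the values at $n_1=n$. Put $\eta:=\eta_1/k$ and $Z:=\sum_j\Lambda_j\le k$. It suffices to show $\|u_n-v_n\|\le4d\lambda_n/\eta^2$, which is clear for $n=0$.

Let $\lambda:=\lambda_{n+1}$. The mapping $U:=(I-\frac\lambda k\F)T_1$ sends $u_n$ to $u_{n+1}$ and has Lipschitz constant $1-\eta\lambda$. From $\F T_1=B_1-ZW_1$ and \eqref{eq:res} we get
\[
 \|Uv_{n+1}-v_{n+1}\|=\tfrac{\lambda Z}{k}\|W_1v_{n+1}\|\le\lambda^2d.
\]
The mapping $W_1+\frac{\lambda_n}kB_1$ is $\lambda_n\eta$-strongly monotone, vanishes at $v_n$, and has norm at most $(\lambda_n-\lambda)d$ at $v_{n+1}$. Hence $\|v_n-v_{n+1}\|\le(1-\lambda/\lambda_n)d/\eta\le\lambda^2d/\eta$, and so
\[
 \|u_{n+1}-v_{n+1}\|\le(1-\eta\lambda)\|u_n-v_n\|+2d\lambda^2/\eta.
\]
If $\lambda\ge\eta/2$, the claim for $n+1$ follows from $\diam C\le d$. Otherwise $\lambda_n\le\lambda(1+\lambda^2)$ gives $(1-\eta\lambda)\lambda_n\le\lambda(1-\eta\lambda/2)$, and it follows from the claim for $n$.
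\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Since $W_j=I-T_j$ on $S_{j-1}$, the set $S_j$ solves $\vip(W_j,S_{j-1})$. Let $z_0:=v(\n)$ and let $z_j$ solve $\vip(B_j,S_j)$, so that $z_k=u^*$. By Lemma \ref{lem:track} it suffices to show $z_{j-1}\to z_j$ as $n_j\to\infty$.

The point $z_{j-1}$ solves $\vip(W_j+tB_j,S_{j-1})$ for some $t>0$ that tends to $0$. By Minty's lemma its weak cluster points lie in $S_j$. Moreover $\langle W_jz_{j-1},z_j-z_{j-1}\rangle\le\langle W_jz_j,z_j-z_{j-1}\rangle\le0$, so $\langle B_jz_{j-1},z_j-z_{j-1}\rangle\ge0$. Therefore $\eta_j\|z_j-z_{j-1}\|^2\le\langle B_jz_j,z_j-z_{j-1}\rangle$, and the right side has limit superior at most $0$.
\end{proof}

A sequence $(x_n)$ \emph{has $l$ $\delta$-fluctuations} if there are indices $p_1<q_1\le p_2<q_2\le\dots\le p_l<q_l$ with $\|x_{p_i}-x_{q_i}\|>\delta$ for all $i$. The last assertion of the next lemma is Halpern's argument, see \cite{K11}.

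\begin{lemma}\label{lem:fluc}
Let $A,B:C\to H$, where $A$ is monotone and $B$ is $\eta$-strongly monotone and bounded by $b$. Suppose that $Ax_n+\lambda_nBx_n=0$ for all $n$ and that $(x_n)$ has $l$ $\delta$-fluctuations. Then $l\le\exp(1+8\pi bd/(\eta\delta^2))$. If $Bx=x-y$ for a fixed $y\in C$, then $l\le d^2/\delta^2$.
\end{lemma}

\begin{proof}
For $n<m$, monotonicity of $A$ gives
\[
 (\lambda_n-\lambda_m)\langle Bx_n,x_m-x_n\rangle\ge\lambda_m\langle Bx_n-Bx_m,x_n-x_m\rangle\ge0.
\]
List the endpoints of the fluctuations in order as $z_0,\dots,z_{2l-1}$, and put $M_{ij}:=\langle Bz_i,z_j-z_i\rangle$. For $i<j$ we have $M_{ij}\ge0$, and hence $M_{ij}-M_{ji}\ge\eta\|z_j-z_i\|^2$. For $i<2p$ we have $\|z_{2p}-z_i\|^2+\|z_{2p+1}-z_i\|^2\ge\delta^2/2$. Thus, for $l\ge1$,
\[
 \sum_{i\ne j}\frac{M_{ij}}{j-i}\ge\frac{\eta\delta^2}2\sum_{p=1}^{l-1}\sum_{i<2p}\frac1{2p+1-i}\ge\frac{\eta\delta^2}2\log l!\ge\frac{\eta\delta^2}2\,l(\log l-1).
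\]
Hilbert's inequality \cite{MV} states that $|\sum_{i\ne j}a_ic_j/(j-i)|\le\pi\|a\|_2\|c\|_2$, and it extends coordinatewise to inner products of vectors. We apply it to both terms of $M_{ij}=\langle Bz_i,z_j-z_0\rangle-\langle Bz_i,z_i-z_0\rangle\cdot1$. This bounds the left side by $4\pi lbd$ and proves the first claim.

If $Bx=x-y$, then $M_{ij}\ge0$ means $\|z_j-y\|^2\ge\|z_i-y\|^2+\|z_j-z_i\|^2$. Summing over consecutive points gives the second claim.
\end{proof}

\begin{corollary}\label{cor:fluc}
Consider $v(\n)$ as a sequence in $n_j$, with the other indices fixed and $n_{j+1},\dots,n_k\le m$. It has at most
\[
 \exp\Big(1+\frac{8\pi kd^2(m+1)^k}{(1-\tau)\delta^2}\Big)
\]
$\delta$-fluctuations. For $j=k$ it has at most $\exp(1+8\pi d^2/((1-\tau)\delta^2))$, and at most $d^2/\delta^2$ if $\G$ is constant.
\end{corollary}

\begin{proof}
After multiplication by a positive number independent of $n_j$, equation \eqref{eq:res} reads $Av+\lambda_{n_j}B_jv=0$, where $A$ is a positive combination of $W_1,\dots,W_j$ independent of $n_j$.
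\end{proof}

The essential point is that these bounds do not depend on the inner indices $n_1,\dots,n_{j-1}$.

\section{A Uniform Rate of Metastability}

Fix $\eps\in(0,1]$ and a nondecreasing $g$. Put $\delta:=\eps/(6k)$ and
\begin{equation}\label{eq:par}
\begin{gathered}
 c:=\Big\lceil\frac{kd}{(1-\tau)\eps}\Big\rceil,\qquad f(n):=2^{(11c)^3(\tilde g(n)+1)^k},\\
 R:=\begin{cases}\lfloor16d^2/\eps^2\rfloor&\text{if $\G$ is constant,}\\ \lfloor\exp(1+128\pi d^2/((1-\tau)\eps^2))\rfloor&\text{otherwise.}\end{cases}
\end{gathered}
\end{equation}
Let $X:=\{f(0),f(f(0)),\dots\}$. To $x=f(a)\in X$ we attach the block $I_x:=[a;\tilde g(a)]$ and its right endpoint $m_x$. For $x<y$ in $X$ we have $m_x<x\le\min I_y$. For $Y\subseteq X$, a \emph{$Y$-tuple} is a decreasing tuple whose entries lie in different blocks $I_y$ with $y\in Y$. Sets are \emph{successive} if each lies entirely below the next.

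Every finite $Y\subseteq X$ is \emph{$0$-large}. A nonempty finite $Y$ is \emph{$(\alpha+1)$-large} if $Y\setminus\{\min Y\}$ is $\alpha$-large. For a limit $\alpha$ it is \emph{$\alpha$-large} if it is $\alpha[\min Y]$-large.

\begin{lemma}[cf.~\cite{KetSol}]\label{lem:large}
\begin{enumerate}[label=(\roman*)]
\item For $x\in X$, the set $X\cap[x,f^\alpha(x))$ is $\alpha$-large.
\item An $\omega^{\beta+1}$-large set with minimum $y$ contains $y$ successive $\omega^\beta$-large sets above $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) follows from the definitions by induction on $\alpha$. For (ii), let $\gamma=\omega^\beta\cdot n$. For $0<\alpha\le\omega^\beta$ we have $(\gamma+\alpha)[y]=\gamma+\alpha[y]$. So, by induction on $\alpha\le\omega^\beta$, every $(\gamma+\alpha)$-large set is an $\alpha$-large set followed by a $\gamma$-large set. An $\omega^\beta\cdot(y+1)$-large set therefore splits into $y+1$ successive $\omega^\beta$-large sets. Discard the first.
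\end{proof}

A \emph{section} is an array $w:\NN^j\to C$, $2\le j\le k$, obtained from $v$ by fixing its first $k-j$ indices. For $y\in X$, a set $Z\subseteq X$ is \emph{$y$-steady} for $w$ if
\[
 \|w(n,p)-w(n',p)\|\le\delta\qquad\text{for all }n,n'\in\textstyle\bigcup_{z\in Z}I_z\text{ and }p\in[0;m_y]^{j-1}.
\]

\begin{lemma}\label{lem:steady}
\begin{enumerate}[label=(\roman*)]
\item Let $w$ be a section and $y\in X$. Among any $y$ successive subsets of $X$ there are $k+1$ whose union is $y$-steady.
\item $\|u(\n)-v(\n)\|\le\delta$ for every $X$-tuple $\n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $P:=c^3(m_y+1)^k$, so that $y=2^{1331P}$.

(i) By Corollary \ref{cor:fluc}, each of the at most $e^P$ sequences $w(\cdot,p)$ has at most $e^{906P}$ $\delta$-fluctuations. Divide the sets into consecutive groups of $k+1$. Each group whose union is not $y$-steady contains a fluctuation of one of these sequences. But there are $\lfloor y/(k+1)\rfloor>e^{907P}$ groups.

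(ii) Let $n_2\in I_y$. Then $n_1\ge y$, and the bound of Lemma \ref{lem:track} is at most $24P\delta/\sqrt y\le\delta$.
\end{proof}

The next lemma removes one index at the cost of one exponential in the ordinal.

\begin{lemma}\label{lem:thin}
Let $w$ be a section. Every $\omega^\alpha$-large set $Z$ contains an $\alpha$-large set $Y$ such that $\{y'\in Y:y'>y\}$ is $y$-steady for each $y\in Y$. If $\alpha>0$, one can take $\min Y=\min Z$.
\end{lemma}

\begin{proof}
We use induction on $\alpha$, and put $z:=\min Z$. For $\alpha=0$ take $Y=\emptyset$. If $\alpha$ is a limit, then $Z$ is $\omega^{\alpha[z]}$-large and $\alpha[z]>0$. The set obtained for $\alpha[z]$ has minimum $z$, so it is $\alpha$-large. If $\alpha=\beta+1$, Lemmas \ref{lem:large} and \ref{lem:steady} give a $z$-steady $\omega^\beta$-large subset of $Z$ above $z$. Apply the induction hypothesis to it and add $z$ to the result.
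\end{proof}

For the last two indices we use that the fluctuation bound in $n_k$ is a constant.

\begin{lemma}\label{lem:base}
Let $w$ be a section with two indices. Every $\omega^{2R+2}$-large set contains a set $Y$ of $k+1$ elements such that the values of $w$ at all $Y$-tuples lie in a closed ball of radius $\eps/4+2\delta$.
\end{lemma}

\begin{proof}
For $x,y\in X$ let $\nu(x,y)$ be the largest number of $\eps/4$-fluctuations of $w(m_y,\cdot)$ within $[0;m_x]$. By Corollary \ref{cor:fluc}, $\nu\le R$. Call $Z$ \emph{$a$-good} if it is $\omega^{2a}$-large and $\nu(\min Z,y)\ge R+1-a$ for all $y\in Z$. We show by induction on $a$ that every $a$-good set contains a suitable $Y$. The case $a=R+1$ is the lemma, and there are no $0$-good sets.

Let $Z$ be $(a+1)$-good with minimum $z$. By Lemmas \ref{lem:large} and \ref{lem:steady} it contains successive $\omega^{2a+1}$-large sets $P_0,\dots,P_k$ above $z$ whose union is $z$-steady. In the same way, $P_i$ contains an $\omega^{2a}$-large set $Q_i$ that is $(\min P_i)$-steady. If some $Q_i$ is $a$-good, we are done.

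Otherwise, with $q_i:=\min Q_i$, there are $y_i\in Q_i$ such that $\nu(q_i,y_i)\le R-a\le\nu(z,y_i)$. Hence $w(m_{y_i},\cdot)$ has no $\eps/4$-fluctuation within $[m_z;m_{q_i}]$. Let $h<i$, $n\in I_{y_i}$ and $p\in I_{y_h}$. Then $m_z\le p\le m_{\min P_i}\le m_{q_i}$, and so
\begin{gather*}
 \|w(n,p)-w(m_{y_i},p)\|\le\delta,\qquad\|w(m_{y_i},p)-w(m_{y_i},m_z)\|\le\eps/4,\\
 \|w(m_{y_i},m_z)-w(m_{y_0},m_z)\|\le\delta.
\end{gather*}
Thus $Y:=\{y_0,\dots,y_k\}$ is as required.
\end{proof}

\begin{theorem}\label{thm:upper}
For every problem of depth $k\ge2$, every $\eps\in(0,1]$ and every nondecreasing $g$, the iterates \eqref{eq:hsdm} have an $\eps$-stable $g$-chain with
\[
 a_k\le f^{\omega_{k-1}(2R+2)}(f(0)),
\]
where $f$ and $R$ are given by \eqref{eq:par}.
\end{theorem}

\begin{proof}
Let $Y_0$ be the part of $X$ below this bound. It is $\omega_{k-1}(2R+2)$-large by Lemma \ref{lem:large}. Put $w_0:=v$. For $j=1,\dots,k-2$, apply Lemma \ref{lem:thin} to $w_{j-1}$ and $Y_{j-1}$ to obtain an $\omega_{k-1-j}(2R+2)$-large set $Y_j\subseteq Y_{j-1}$, and put $w_j:=w_{j-1}(m_{\max Y_j},\cdot)$. By steadiness, $\|w_{j-1}(n,p)-w_j(p)\|\le\delta$ for every $Y_j$-tuple $(n,p)$.

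Now apply Lemma \ref{lem:base} to $w_{k-2}$ and $Y_{k-2}$ to obtain $Y$. Using also Lemma \ref{lem:steady}(ii), we see that the values of $u$ at all $Y$-tuples lie in a ball of radius $\eps/4+(k+1)\delta\le\eps/2$. The blocks $I_y$ with $y\in Y$ form the required chain.
\end{proof}

\section{Realizing Colorings by Linear Programs}

We now prove a converse of Corollary \ref{cor:fluc}. A \emph{linear program of depth $k$} is given by a polytope $K$ with rational vertices in the closed ball of radius $3$ about $0$ in a Euclidean space $\RR^D$ with $D>k$. We let $C$ be the closed ball of radius $4$ about $0$ and put
\[
 T_1x:=P_K(x-e_1),\qquad T_jx:=P_C(x-e_j)\quad(2\le j\le k),\qquad\G:\equiv0,\qquad u_0:=0.
\]
Here $P$ denotes the metric projection and $e_j$ the unit vectors. So $d=8$, $\tau=0$, and $u^*$ is the point of least norm among the lexicographic minimizers of $(x_1,\dots,x_k)$ on $K$.

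\begin{proposition}\label{prop:real}
Let $\eps\in(0,1]$ be rational, and let $b_i$ be integers with $b_0\ge100k^2/\eps^2$ and $b_{i+1}\ge2^{b_i}$. Let $\chi:\NN^k\to\Gamma$, with $\Gamma$ finite, have the following properties when one variable runs through $\NN$ and the others are fixed.
\begin{enumerate}[label=(\alph*)]
\item In the last variable, $\chi$ changes its value at most $1/(2\eps^2)$ times.
\item In the $j$-th variable, $j<k$, it changes its value at most $b_i^3$ times if all later variables are $\le i$.
\end{enumerate}
For $\ii=(i_1,\dots,i_k)$ write $b(\ii):=(b_{i_1+1},\dots,b_{i_k+1})$. Then for every $L$ there is a linear program $K_L$ of depth $k$ such that, for all strictly decreasing $\ii,\ii'\in[0;L]^k$,
\[
 \chi(\ii)\ne\chi(\ii')\quad\text{implies}\quad\|u(b(\ii))-u(b(\ii'))\|\ge\tfrac65\eps.
\]
\end{proposition}

The polytope is spanned by guesses about the evaluation of $\chi$, one variable at a time. A guess may be wrong, but it must then pay by raising a counter.

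\begin{proof}
\emph{Step 1: the polytope.} A \emph{table} of arity $j\ge0$ is a map $[0;L]^j\to\Gamma$, so a table of arity $0$ is a color. For a table $\psi$ of arity $j+1$, let $\kappa(\psi,s,i)$ be the number of $t$ with $i\le t<s$ such that $\psi(t,\cdot)$ and $\psi(t+1,\cdot)$ differ somewhere on $[0;i]^j$. Let $\chi_0$ be the restriction of $\chi$ to $[0;L]^k$.

A \emph{run} consists, for each $j=1,\dots,k$, of a stage $s_j\le L$, a table $\chi_j$ of arity $k-j$, and counters in $\NN$. For $j<k$ there is a counter $h_j(i)\le b_i^{k+2}$ for each $i\le L$. For $j=k$ there is a single counter $h_k(0)\le1/(2\eps^2)$. Every counter with $i\le s_j$ must satisfy
\begin{equation}\label{eq:run}
 h_j(i)\ge\kappa(\chi_{j-1},s_j,i),\quad\text{with equality only if }\chi_j=\chi_{j-1}(s_j,\cdot)\text{ on }[0;i]^{k-j}.
\end{equation}
Lowering a stage turns a run into a run. Indeed, let $i\le s\le s_j$. The inequality in \eqref{eq:run} persists for $s$. If it is an equality, then it is one for $s_j$ too, and $\chi_{j-1}(t,\cdot)$ does not change on $[0;i]^{k-j}$ for $s\le t\le s_j$.

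To a run we assign the point $q\in\RR^{k+1}\times\RR^\Gamma$ with color component $\eps e_{\chi_k}\in\RR^\Gamma$ and
\[
 q_j:=b_{s_j+1}^{-k}+\sum_{i\le L}h_{j-1}(i)\,b_i^{-k-3}\quad(1\le j\le k),\qquad q_{k+1}:=1+2\eps^2h_k(0),
\]
where $h_0:=0$. Then $0\le q_j\le3/b_0$ for $j\le k$ and $1\le q_{k+1}\le2$, so $\|q\|\le3$. Let $K_L$ be the convex hull of these points.

\emph{Step 2: the resolvent.} Fix $L\ge i_1>\dots>i_k$, and put $\n:=b(\ii)$, $v:=v(\n)$ and $w:=T_1v\in K_L$. Then $W_1v=v-w$, $W_jv=v-w+e_j$ for $2\le j\le k$, and $W_{k+1}v=v$. So \eqref{eq:res} becomes
\[
 v-w=-\sum_{j=2}^k\theta_je_j-\theta_{k+1}w,\qquad\theta_{j+1}:=\frac{\lambda_{n_1}\Lambda_j}{k+\lambda_{n_1}\sum_l\Lambda_l}.
\]
Put $\theta_1:=1$. Since $w=P_{K_L}(v-e_1)$, the point $w$ minimizes the linear function
\[
 \varphi(q):=\sum_{j=1}^k\theta_jq_j+\theta_{k+1}\langle w,q\rangle
\]
over $K_L$. We have $\theta_{j+1}\le\lambda_{n_j}\theta_j$ and $\theta_j\le2k(n_j+1)^{k/2}\theta_{k+1}$. The latter gives
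\begin{equation}\label{eq:loss}
 \sum_{j=1}^k\theta_jn_j^{-k}\le\theta_{k+1}\sum_{j=1}^k\frac{4k}{n_j}\le\frac{\eps^2}{25}\theta_{k+1}.
\end{equation}
We will also use the elementary inequality
\begin{equation}\label{eq:exp}
 11\,b^{k+3}<2^{b/2}\qquad\text{for }b\ge100k^2.
\end{equation}

\emph{Step 3: wrong colors are not optimal.} The \emph{true run} has stages $i_j$, tables $\chi_j^*:=\chi_0(i_1,\dots,i_j,\cdot)$ and counters $h_j^*(i):=\kappa(\chi_{j-1}^*,i_j,i)$. These counters are admissible by (a) and (b), because $(i+1)^{k-1}b_i^3\le b_i^{k+2}$. Let $p$ be its point, and let $q$ be the point of any run with $\chi_k\ne\chi(\ii)$. We claim that $\varphi(q)>\varphi(p)$.

Put $i_{k+1}:=0$, and call the run of $q$ \emph{correct at $j$} if $\chi_j=\chi_j^*$ on $[0;i_{j+1}]^{k-j}$. It is correct at $0$ and not at $k$. Suppose that it is correct at $j-1$ and that $s_j\ge i_j$. Then $\kappa(\chi_{j-1},i_j,i)=h_j^*(i)$ for all $i$. Lowering $s_j$ to $i_j$ in \eqref{eq:run}, we obtain
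\begin{equation}\label{eq:count}
 h_j\ge h_j^*,\qquad\text{and }h_j(i_{j+1})>h_j^*(i_{j+1})\text{ unless the run is correct at }j.
\end{equation}
Let $j\ge1$ be least such that $s_j<i_j$ or the run is not correct at $j$. If $s_j<i_j$, put $l:=j$. Otherwise put $l:=j+1$. By \eqref{eq:count},
\[
 q_t-p_t\ge-n_t^{-k}\qquad\text{for }1\le t<l.
\]

Suppose first that $l\le k$, and let $b:=b_{i_l}$. Then $q_l-p_l\ge b^{-k-3}-n_l^{-k}$. For $l=j$ this comes from $b_{s_j+1}\le b$, and for $l=j+1$ from the strict inequality in \eqref{eq:count}. Since all coordinates are nonnegative, the terms of $\varphi(q)-\varphi(p)$ with weights $\theta_{l+1},\dots,\theta_{k+1}$ add up to at least $-(3k/b_0+9)\theta_{l+1}$. By \eqref{eq:loss}, $n_l\ge2^b$ and \eqref{eq:exp},
\[
 \varphi(q)-\varphi(p)\ge\theta_lb^{-k-3}-11\theta_{l+1}\ge\theta_l\big(b^{-k-3}-11\cdot2^{-b/2}\big)>0.
\]

Now suppose that $l=k+1$. Then $q_{k+1}-p_{k+1}\ge2\eps^2$ by \eqref{eq:count}. Moreover $w_{k+1}\ge1$, the first $k$ coordinates of $w$ lie in $[0,1]$, and its color coordinates lie in $[0,\eps]$. Hence
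\[
 \langle w,q-p\rangle\ge-k/b_0+2\eps^2-\eps^2\ge\eps^2/2,
\]
and \eqref{eq:loss} again gives $\varphi(q)>\varphi(p)$.

\emph{Step 4: conclusion.} The point $w$ is a convex combination of points of runs that minimize $\varphi$. By Step 3 its color component is $\eps e_{\chi(\ii)}$. Since $T_1$ is nonexpansive, $\chi(\ii)\ne\chi(\ii')$ implies $\|v(b(\ii))-v(b(\ii'))\|\ge\sqrt2\,\eps$. Finally, with $b:=b_{i_1}$, Lemma \ref{lem:track} and \eqref{eq:exp} give
\[
 \|u(\n)-v(\n)\|\le32k^2(b+1)^{k-1}2^{-b/2}\le\eps^2b^k2^{-b/2}\le\eps/11.
\]
The same holds for $\ii'$, and $\sqrt2-2/11>6/5$.
\end{proof}

\section{Optimality of the Rate}\label{sec:lower}

Define $|0|:=0$ and $|\omega^{\beta_1}+\dots+\omega^{\beta_m}|:=m+\sum_i|\beta_i|$ for $\beta_1\ge\dots\ge\beta_m$. By induction, $|\alpha[n]|\le(n+1)|\alpha|$. For $\beta>\gamma$, let $\partial(\beta,\gamma)$ be the largest exponent whose coefficients in the normal forms of $\beta$ and $\gamma$ differ. Let $\Delta(\beta,\gamma)$ be the pair consisting of this exponent and its coefficient in $\gamma$. Since normal forms are compared lexicographically, we have:
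\begin{enumerate}[label=(D\arabic*)]
\item If $\beta>\gamma>\zeta$, then $\partial(\beta,\zeta)=\max\{\partial(\beta,\gamma),\partial(\gamma,\zeta)\}$ and $\Delta(\beta,\gamma)\ne\Delta(\gamma,\zeta)$.
\item The exponent $\partial(\beta,\gamma)$ occurs in $\beta$. So $|\partial(\beta,\gamma)|\le|\beta|$, and $\beta<\omega^\alpha$ implies $\partial(\beta,\gamma)<\alpha$.
\item As $\gamma$ decreases, $\Delta(\beta,\gamma)$ changes at most $|\beta|$ times. Indeed, it has at most $|\beta|$ possible values, and each change raises the exponent or keeps it and lowers the coefficient.
\end{enumerate}

Let $\gamma=(\gamma_1,\dots,\gamma_m)$ be strictly decreasing, with $m\ge2$. Put $\gamma_i':=\partial(\gamma_i,\gamma_m)$ for $i<m$. By (D1) the tuple $\gamma'$ is nonincreasing. Let $A(\gamma):=\{i\in[1;m-2]:\gamma'_i>\gamma'_{i+1}\}$ and
\[
 \col(\gamma):=\begin{cases}(m,\Delta(\gamma_{m-1},\gamma_m))&\text{if }A(\gamma)=\emptyset,\\
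 \col(\gamma')&\text{if }m\ge3\text{ and }A(\gamma)=[1;m-2],\\
 (m,A(\gamma))&\text{otherwise.}\end{cases}
\]
We regard the colors of the first and third kind as distinct. Then, for given $m$, the color determines $A(\gamma)$.

\begin{lemma}\label{lem:shift}
If $\gamma_1>\dots>\gamma_{m+1}$, then $\col(\gamma_1,\dots,\gamma_m)\ne\col(\gamma_2,\dots,\gamma_{m+1})$.
\end{lemma}

\begin{proof}
We use induction on $m$. Suppose that the colors agree. Then both tuples have the same set $A$, which is nonempty by (D1). In particular $m\ge3$. Put $\zeta_i:=\partial(\gamma_i,\gamma_{i+1})$. By (D1), for $1\le i\le m-2$,
\[
 i\in A\iff\zeta_i>\max\{\zeta_{i+1},\dots,\zeta_{m-1}\}\iff\zeta_{i+1}>\max\{\zeta_{i+2},\dots,\zeta_m\}.
\]
So $i\in A$ and $i<m-2$ imply $i+1\in A$. Hence $m-2\in A$, and $\zeta_{m-1}>\zeta_m$. Given this, $i+1\in A$ and $i\ge1$ imply $i\in A$. Thus $A=[1;m-2]$ and $\zeta_1>\dots>\zeta_m$. The two colors are then $\col(\zeta_1,\dots,\zeta_{m-1})$ and $\col(\zeta_2,\dots,\zeta_m)$, which differ by the induction hypothesis.
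\end{proof}

\begin{lemma}\label{lem:changes}
Let $\gamma_j$ run through a nonincreasing sequence of values while the other entries are fixed, such that $\gamma$ stays strictly decreasing with entries below $\omega_{m-1}(r+1)$. Then $\col(\gamma)$ changes at most $2(m-2)+r$ times if $j=1$, and at most $2(m-2)+\sum_{i<j}|\gamma_i|$ times if $j\ge2$.
\end{lemma}

\begin{proof}
We use induction on $m$. If $j=m$, the color is determined by the pairs $\Delta(\gamma_i,\gamma_m)$ with $i<m$, and (D3) applies. If $m=2$ and $j=1$, it is determined by $\partial(\gamma_1,\gamma_2)\le r$, which is nonincreasing.

Let $m\ge3$ and $j<m$. The only entry of $\gamma'$ that moves is $\gamma'_j$, and it is nonincreasing. So the sequence splits into at most three intervals on which $A(\gamma)$ is constant, and $A(\gamma)=[1;m-2]$ holds on at most one of them. On that interval we apply the induction hypothesis to $\gamma'$, using (D2). On each of the others the color is constant. For $A(\gamma)=\emptyset$ this is because $\gamma_m$ is fixed and $\gamma'_{m-1}$ equals one of the fixed entries of $\gamma'$.
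\end{proof}

\begin{theorem}\label{thm:lower}
Let $k\ge2$, let $\eps>0$ be rational, and let $r$ be an integer with $1\le r\le1/(2\eps^2)-2k$. Put $b_0:=\lceil100k^2/\eps^2\rceil$, and let $g$ be nondecreasing with $g(n)\ge2^{n+b_0}$. Then there is a linear program of depth $k$ for which every $\eps$-stable $g$-chain satisfies
\[
 a_k>\tilde g^{\,\omega_{k-1}(r)}(g(0)).
\]
\end{theorem}

\begin{proof}
Put $b_1:=g(0)$ and $b_{i+1}:=\tilde g(b_i)$ for $i\ge1$. Let $\alpha_0:=\omega_{k-1}(r)$ and $\alpha_i:=\alpha_{i-1}[b_i]$, until we reach $\alpha_L=0$. By induction, $|\alpha_i|\le b_i^2$. The definition and the monotonicity of the iterates give $\tilde g^{\alpha_{i-1}}(b_i)\le\tilde g^{\alpha_i}(b_{i+1})$, and hence
\[
 \tilde g^{\,\omega_{k-1}(r)}(g(0))\le b_{L+1}.
\]

Let $\chi(\ii):=\col(\alpha_{i_k},\dots,\alpha_{i_1})$ if $L\ge i_1>\dots>i_k$, and give all other tuples one further color. That color adds at most two changes in each variable. By Lemma \ref{lem:changes}, $\chi$ changes at most $r+2k\le1/(2\eps^2)$ times in the last variable. In any other variable it changes at most $2k+kb_i^2\le b_i^3$ times if the later variables are $\le i$. Let $K_L$ be given by Proposition \ref{prop:real}.

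Consider a $g$-chain with $a_k\le b_{L+1}$. Since $\tilde g$ is nondecreasing, its $j$-th block contains the least of the numbers $b_1,b_2,\dots$ that is $\ge a_j$. Call this number $b_{x_j+1}$, so that $x_0<\dots<x_k\le L$. By Lemma \ref{lem:shift}, the tuples $\ii:=(x_{k-1},\dots,x_0)$ and $\ii':=(x_k,\dots,x_1)$ have different colors. Both $b(\ii)$ and $b(\ii')$ belong to the chain, which is therefore not $\eps$-stable.
\end{proof}

\begin{remark}
For linear programs and $g$ as in Theorem \ref{thm:lower}, the quantities in \eqref{eq:par} satisfy $f\le\tilde g\circ\tilde g\circ\tilde g$ and $2R+2\le2050/\eps^2$. So the two theorems determine both the height of the tower and, for fixed $k$, the order $\eps^{-2}$ of its top entry. For nonconstant $\G$ we have not optimized $R$. The dimension of $K_L$ grows with $L$, so the lower bound concerns rates that, like those of \cite{Koernlein}, are independent of the space.
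\end{remark}

Let $\mathsf{LP}_k$ be the following sentence: \emph{for all positive integers $m$ and $b$ there is an $N$ such that every linear program of depth $k$ has a $1/m$-stable chain for $g(n)=2^{n+b}$ with $a_k\le N$.} The iterates of a linear program have algebraic coordinates. So the existence of such a chain for a given program and a given $N$ is a primitive recursive property, and $\mathsf{LP}_k$ is a sentence of first-order arithmetic.

We use two classical facts. For $n\ge1$, the provably recursive functions of $\mathrm I\Sigma_n$ are exactly those definable in $\mathsf T_{n-1}$ \cite{Parsons}, and each of them is eventually dominated by $H_{\omega_n(\omega)}$ \cite{FW}.

\begin{corollary}\label{cor:pa}
\begin{enumerate}[label=(\roman*)]
\item No common rate of metastability for the linear programs of depth $k$ is definable in $\mathsf T_{k-2}$. In particular, there is no primitive recursive rate for $k=2$.
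\item $\mathrm I\Sigma_{k-1}$ does not prove $\mathsf{LP}_k$. The sentence $\forall k\ge2\ \mathsf{LP}_k$ is true and is not provable in Peano arithmetic.
\end{enumerate}
\end{corollary}

\begin{proof}
Given $r\ge1$, take $m:=r+2k$, $\eps:=1/m$ and $g(n):=2^{n+100k^2m^2}$. The bound of Theorem \ref{thm:lower} is then at least $H_{\omega_{k-1}(r)}(r-1)=H_{\omega_{k-1}(\omega)}(r-1)$. This proves (i).

For (ii), let $K(r,N)$ be the program in the proof of Theorem \ref{thm:lower}, with $L$ replaced by $\min\{L,N\}$. It is primitive recursive in $r$ and $N$. Since $N\le b_{N+1}$, the same proof shows that it has no $\eps$-stable $g$-chain with $a_k\le N$ when $N\le b_{L+1}$. If $\mathrm I\Sigma_{k-1}$ proved $\mathsf{LP}_k$, then the least $N$ for which $K(r,N)$ has such a chain would be a provably recursive function of $r$. But it exceeds $H_{\omega_{k-1}(\omega)}(r-1)$. Finally, $\forall k\ge2\ \mathsf{LP}_k$ is true by Theorem \ref{thm:upper}. A proof of it in Peano arithmetic would be a proof in some $\mathrm I\Sigma_n$, which does not prove $\mathsf{LP}_{n+1}$.
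\end{proof}

\section{The Strength of the Convergence Theorem}

We work in $\RCA$, with separable spaces and Lipschitzian mappings coded on countable dense sets \cite{Simpson}. Let $\mathsf{HSDM}_k$ state that \eqref{eq:cauchy} holds for every problem of depth $k$ in which $C$ is a closed ball in a separable Hilbert space.

The proofs of Lemma \ref{lem:track}, Corollary \ref{cor:fluc} and Proposition \ref{prop:real} use only finite computations, Banach's iteration with its explicit rate, and $\Pi^0_1$-induction. So they are available in $\RCA$. Recall from \cite[Section I.2]{HP} that $\Sigma^0_j$-induction implies strong $\Sigma^0_j$-collection: for finitely many values of the parameters of a $\Sigma^0_j$ formula $\exists y\,\psi$, a single number bounds a witness for each value that has one.

\begin{theorem}\label{thm:ind}
For each $k\ge2$, $\RCA$ proves that $\mathsf{HSDM}_k$ is equivalent to $\Sigma^0_k$-induction. This remains true if $\mathsf{HSDM}_k$ is restricted to finite-dimensional spaces and $\G\equiv0$.
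\end{theorem}

\begin{proof}
Assume $\Sigma^0_k$-induction. The intermediate limits need not exist as sets, so we describe them by formulas. Call an array \emph{$\Sigma^0_j$-definable} if a $\Sigma^0_j$ formula assigns to each entry and each $l$ at least one point of the dense set as an $l$-th approximation, such that $l$-th and $l'$-th approximations of one entry are at most $2^{-l}+2^{-l'}$ apart. Strict inequalities between a distance of two entries and a rational number are then $\Sigma^0_j$. The array $v_0:=v$ is $\Sigma^0_1$-definable.

Let $1\le j\le k$, and suppose that for $1\le i<j$ we have obtained $v_i=\lim_{n_i}v_{i-1}$ as a $\Sigma^0_{i+1}$-definable array. Fix $p=(n_{j+1},\dots,n_k)$ and a rational $\delta>0$. By collection, the statement that $v_{j-1}(\cdot,p)$ has $l$ $\delta$-fluctuations is $\Sigma^0_j$. Suppose that it holds. Using collection $j-1$ times, we choose $n_{j-1},\dots,n_1$ in this order, each large enough for all $l$ fluctuations at once. We thus find $l$ $\delta/2$-fluctuations of $v$ in the index $n_j$. So $l$ is bounded by Corollary \ref{cor:fluc}, and $\Sigma^0_j$-induction gives a largest such $l$.

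After the last of these $l$ fluctuations the sequence varies by at most $\delta$. Hence it is Cauchy. Being a Cauchy threshold for a given accuracy is $\Pi^0_j$, so the limit $v_j$ is $\Sigma^0_{j+1}$-definable. After $k$ such steps, \eqref{eq:cauchy} follows from the triangle inequality and Lemma \ref{lem:track}.

Conversely, assume the restricted form of $\mathsf{HSDM}_k$. We derive $\Sigma^0_j$-induction for $j=2,\dots,k$ in turn, so we may assume $\Sigma^0_{j-1}$-induction. Write a given $\Sigma^0_j$ formula as
\[
 \psi(x)\equiv\exists y_k\,\forall y_{k-1}\cdots Qy_1\ \vartheta,
\]
where $\vartheta$ is bounded and only the first $j$ of the quantified variables occur in it. Fix $r$. It suffices to show that $\{x\le r:\psi(x)\}$ exists as a finite set.

Let $\chi(\ii)$ be the set of $x\le r$ that satisfy the formula when each $y_l$ is restricted to $[0;i_l]$. This set is increasing or decreasing in each variable, so it changes at most $r+1$ times in each. Hence Proposition \ref{prop:real} applies with $\eps:=1/(2r+2)$, $b_0:=100k^2/\eps^2$ and $b_{i+1}:=2^{b_i}$. The polytopes $K_L$ all lie in the same Euclidean space.

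Every run for $L$ extends to a run for $L+1$ whose new counters are zero, so $K_L\subseteq K_{L+1}$. Every run for $L+1$ gives a run for $L$ by lowering the stages and restricting the tables and counters, and this moves its point by at most $2k/b_{L+1}$. For $\|y\|\le5$ we therefore have
\[
 \|P_{K_L}y-P_{K_{L+1}}y\|^2\le\dist(y,K_L)^2-\dist(y,K_{L+1})^2\le32k/b_{L+1}.
\]
So the mappings $P_{K_L}(\cdot-e_1)$ converge uniformly on $C$ at an explicit rate, and their limit $T_1$ exists in $\RCA$. Keep the other data unchanged. Each $u(\n)$ involves finitely many applications of $T_1$, so the conclusion of Proposition \ref{prop:real} holds for this one problem and all strictly decreasing tuples.

Apply \eqref{eq:cauchy} with this $\eps$, let $a$ be the threshold for $n_k,n_k'$, and let $i\ge a$. Put $n_k:=b_{a+1}$ and $n'_k:=b_{i+1}$. Choose $i<i_{k-1}<\dots<i_1$ successively, so that each $i_l$ has two properties. First, $n_l=n_l':=b_{i_l+1}$ exceeds the next threshold in \eqref{eq:cauchy}. Second, restricting $y_l$ to $[0;i_l]$ does not change the truth value of the subformula beginning with that quantifier, for $x\le r$, $y_k\le i$ and the other outer variables within the bounds already chosen. The second property can be arranged by strong $\Sigma^0_{j-1}$-collection.

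Then $\|u(\n)-u(\n')\|\le\eps$, so $\chi(i_1,\dots,i_{k-1},a)=\chi(i_1,\dots,i_{k-1},i)$. These are the sets of those $x\le r$ for which $\psi(x)$ has a witness $y_k\le a$ and $y_k\le i$, respectively. Since $i\ge a$ was arbitrary, the first of them is $\{x\le r:\psi(x)\}$.
\end{proof}

\end{document}
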